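\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Lb}{\bar\Lambda}
\newcommand{\thetaIR}{\hat\theta^{\mathrm{IR}}}

\title{Rectifying the Rectifier:\\ Prediction-Powered Inference under Label Shift with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labels per class are needed to estimate a population mean from a classifier's predictions under label shift with $K$ classes. Inverting the empirical confusion matrix requires order $K$ labels per class to reach the parametric rate. We show that order $\log K$ are necessary and sufficient when every class has error rate at most $\eta<1/2$. The estimator comes from applying prediction-powered inference recursively to its own rectifier, and it yields confidence intervals that are valid for every classifier. For $\eta\le 1/25$ we find the minimax risk up to universal constants, which locates the required number of labels per class up to an additive constant. Finally, the logarithm can be removed by design. If class sizes are drawn from a suitable overdispersed distribution, a bounded number of labels per class on average gives an exactly unbiased estimator with the parametric rate, whereas equal classes of the same size admit no consistent estimator.
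\end{abstract}

\section{Introduction}

Suppose an ecologist has a classifier for a thousand species, a reference collection with a few dozen verified images of each, and a large unlabeled survey from a new site. She wants a confidence interval for one number, such as the fraction of surveyed organisms that are invasive. Species frequencies differ between the site and the collection, so the classifier's errors must be corrected species by species. Her collection is large in total, but it says little about any one species. Which of these two sample sizes determines her precision?

Angelopoulos, Bates, Fannjiang, Jordan, and Zrnic \cite[Theorem~3]{ppi} give a prediction-powered interval for this problem by bounding all entries of the confusion matrix at once. They observe that it deteriorates with the number of classes and is limited by the class with the fewest labels. Its width thus reflects the smaller of the two sample sizes.

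A second option is to invert the empirical confusion matrix and use the delta method. The width then reflects the total sample size. However, the inversion has a small bias in each class, and these biases add up while the noise averages out.

This paper shows that the precision of the total sample is attainable as soon as each class has logarithmically many labels, and that no method attains it with fewer when the classes have equal size. We also show that a scientist who chooses the class sizes can do better by choosing them at random.

\subsection{General principle}

Prediction-powered inference writes an estimand as its imputed value plus a \emph{rectifier}, the mean prediction error. Under label shift the rectifier is a mean over the target population, where there are no labels. But it is again the target mean of a function of the label, which is the kind of quantity we set out to estimate. We can therefore impute it and rectify once more, and continue in this way.

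Each round multiplies by the error rates of the classifier. Reusing a labeled example within such a product causes bias. Our procedure avoids this as follows.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\centerline{\textbf{Iterated rectification}}\smallskip
\textbf{1. Expand.} Write the estimand as a sum over chains of prediction errors.\\
\textbf{2. Estimate.} Estimate each link of a chain from a different labeled example.\\
\textbf{3. Stop.} End a chain only when the class it has reached has no unused examples.}}
\end{center}

Different chains share their data, and errors from many classes may all land in one class that has few labels. The main technical task is to show that this does not inflate the variance.

\subsection{Further preliminaries}

The label space is $[K]=\{1,\dots,K\}$, with $K\ge2$. The classifier $f$ is fixed. Its confusion matrix and class error rates are
\[
\K_{l,k}=P(f(X)=l\mid Y=k),\qquad a_k=1-\K_{k,k}.
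\]
We observe $n_k$ labeled examples from class $k$, with $n=\sum_kn_k$, and $N$ unlabeled examples from a target population $\Q$. All are independent, and the counts $n_k$ are fixed until Section~\ref{sec:ext}. The target has the same law of $X$ given $Y$ and an unknown label distribution $q$. Its predictions therefore have distribution $\Q_f=\K q$, whose empirical version is $\widehat\Q_f$. For a known $\nu\in[0,1]^K$, the estimand is
\[
\theta^*=\E_\Q[\nu(Y)]=\nu^\top q.
\]
Let $L=I-\K^\top$, so that $(Lg)(k)=\E[g(Y)-g(f(X))\mid Y=k]$. Row $k$ of $L$ has $\ell_1$ norm $2a_k$. The decomposition in \cite{ppi} reads $\theta^*=\Q_f^\top\nu+q^\top L\nu$. If $\max_ka_k<1/2$, iterating it gives
\begin{equation}\label{eq:neumann}
\theta^*=\Q_f^\top h,\qquad h=\sum_{j\ge0}L^j\nu=(\K^\top)^{-1}\nu .
\end{equation}
Some condition of this kind is needed, since at error rate $1/2$ two classes can be indistinguishable.

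\subsection{Warmup: Paired classes}\label{sec:warmup}

Let the classes form pairs $(i,i')$, with $\nu(i)=1$, $\nu(i')=0$, and $m$ labels per class. Suppose that $i$ is mistaken only for $i'$, and that $i'$ is always classified correctly. Then $\theta^*=\sum_i\Q_f(i)/(1-a_i)$. Matrix inversion replaces $a_i$ by $\hat a_i=E_i/m$, where $E_i$ counts the observed errors, and
\[
\frac1{1-\hat a_i}=\frac1{1-a_i}+\frac{\hat a_i-a_i}{(1-a_i)^2}+\frac{(\hat a_i-a_i)^2}{(1-a_i)^2(1-\hat a_i)} .
\]
Take $q$ uniform and $a_i=\eta$. The linear terms contribute a standard error of order $\sqrt{\eta/n}$. The quadratic terms are all nonnegative and contribute at least $\eta/(2m)$ on average. Inversion therefore needs $m$ of order $\eta K$ to reach the parametric rate. For $K=1000$, $m=50$, $\eta=0.2$, and very large $N$, the leading bias term is already about $1.6$ standard errors.

Now write $1/(1-a)=\sum_ja^j$ and estimate each power from $j$ distinct examples. This gives
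\[
\sum_{j=0}^m\binom{E_i}{j}\Big/\binom mj=\frac{m+1}{m+1-E_i},\qquad\text{with expectation}\quad\frac{1-a_i^{m+1}}{1-a_i}.
\]
The bias is now exponentially small in $m$. This add-one correction is classical in capture--recapture studies \cite{chapman}. Section~\ref{sec:main} extends it to arbitrary patterns of confusion.

\subsection{Related work}

Correcting predicted frequencies with a confusion matrix is standard in epidemiology and in quantification \cite{rogan,forman}. For a fixed number of classes, Vaz et al.~\cite{vaz} obtain minimax rates and confidence intervals, and Tian et al.~\cite{elsa} study semiparametric efficiency. Lipton et al.~\cite{lipton}, Azizzadenesheli et al.~\cite{rlls}, and Garg et al.~\cite{garg} give finite-sample bounds for the whole vector of class weights. Dussap et al.~\cite{dussap} improve the dependence on $K$: for a well-conditioned classifier, their bound on the Euclidean error of the class proportions is at most of order $\sqrt{\log K}\,(m^{-1/2}+N^{-1/2})$. Li et al.~\cite{li} construct finite-sample confidence regions for the weights that tighten those based on matrix inversion. Passing from a Euclidean bound to the scalar $\nu^\top q$ can lose a factor $\sqrt K$, and the warmup shows that no analysis of the inversion estimator can give the parametric rate beyond $K\asymp\sqrt n$. Our results reach $K\asymp n/\log n$ and show that this is the limit. Refinements of prediction-powered inference such as \cite{ppipp,mani} address variance reduction without label shift.

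Several of our tools are borrowed. Sampling paths to estimate a Neumann series is the von Neumann--Ulam method \cite{forsythe}. Bias reduction by U-statistics or by iterated corrections appears in Robins et al.~\cite{robins}, Kong and Valiant \cite{kong}, and Koltchinskii \cite{kolt}. Polynomial approximation and its dual, moment matching, were developed for functional estimation in \cite{lepski,cailow,jiao,wuyang}. Tian et al.~\cite{tkv} use moment methods for populations of binomial parameters, and Zeng et al.~\cite{zeng} use them for treatment effects with many strata. The functionals in that literature are typically sums over coordinates, whereas ours couples all classes through a matrix inverse. The design in Section~\ref{sec:random} applies the randomized truncation of McLeish \cite{mcleish} and Rhee and Glynn \cite{rhee} to each class separately.

\section{Main theory: Iterated rectification}\label{sec:main}

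\paragraph{Estimating one link.} Fix a batch size $b\ge1$ and split the labeled examples of class $k$ into $m_k=\lfloor n_k/b\rfloor$ batches, discarding any remainder. With $e_1,\dots,e_K$ the standard basis, batch $i$ gives the \emph{row}
\[
\Lambda_{k,i}=e_k-\frac1b\sum_{t\in\text{batch }i}e_{f(X_t)},
\]
an unbiased estimate of row $k$ of $L$. If $a_k\le\eta$, then $\E\|\Lambda_{k,i}\|_1\le2\eta$ and
\begin{equation}\label{eq:lambda}
\E\|\Lambda_{k,i}\|_1^2\le\lambda^2,\qquad\text{where}\quad \lambda=\lambda(\eta)=2\sqrt{\eta^2+\eta(1-\eta)/b}.
\end{equation}
We will need $\lambda<1$. This holds with $b=1$ if $\eta<1/4$, and with a large enough $b$ for every $\eta<1/2$.

\paragraph{Estimating a chain.} A \emph{path} of length $|\gamma|=j\ge0$ is a sequence of classes $\gamma=(k_0,\dots,k_j)$, with repetitions allowed. Write $\nu(\gamma)=\nu(k_j)$ and $L(\gamma)=\prod_{s<j}L(k_s,k_{s+1})$. The path \emph{uses} class $k$ a total of $u_k(\gamma)=\#\{s<j:k_s=k\}$ times, and it is \emph{admissible} if $u_k(\gamma)\le m_k$ for all $k$. For admissible $\gamma$, define
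\[
\Lambda(\gamma)=\prod_{s<j}\Lambda_{k_s,i_s}(k_{s+1}),\qquad i_s=\#\{t\le s:k_t=k_s\},\qquad \Lb(\gamma)=\Sym\Lambda(\gamma).
\]
Here $\Sym$ averages over all permutations of the rows within each class. No row appears twice in the product, so $\E\Lb(\gamma)=L(\gamma)$. For inadmissible paths we set $\Lb(\gamma)=0$.

\paragraph{The estimator.} Replacing $L(\gamma)$ by $\Lb(\gamma)$ in \eqref{eq:neumann} gives the iterated-rectification estimate
\begin{equation}\label{eq:estimator}
\thetaIR=\widehat\Q_f^\top\hat h,\qquad \hat h(k)=\sum_{\gamma:\,k_0=k}\Lb(\gamma)\,\nu(\gamma).
\end{equation}
It is linear in $\nu$, so $\thetaIR=\nu^\top\hat q$ for a vector $\hat q$. The entries of $\hat q$ sum to one because the entries of every row sum to zero.

\begin{theorem}[Iterated rectification]\label{thm:main}
Suppose that $\max_ka_k\le\eta$ and $\lambda(\eta)<1$. Let
\[
v^2=\frac1{4(1-\lambda)^2N}+\frac{\lambda^2}{4(1-\lambda)^3}\sum_{k:\,m_k\ge1}\frac{q_k^2}{m_k},\qquad
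\beta=\frac1{2(1-2\eta)}\sum_kq_k(2\eta)^{m_k+1}.
\]
Then $\hat q-q=Z+B$, where $\E Z=0$, $\E(x^\top Z)^2\le v^2$ whenever $\|x\|_\infty\le1/2$, and $\E\|B\|_1\le2\beta$. In particular,
\[
\E|\thetaIR-\theta^*|\le v+\beta .
\]
\end{theorem}

Neither $K$ nor $\min_kn_k$ appears in this bound. A class matters only through its target probability, and some classes may have no labels at all. If the counts are equal and $q_k\le W/K$, the sum in $v^2$ is $O(W/n)$, and $\beta$ is negligible once each class has a sufficiently large multiple of $\log K$ labels.

\subsection{Algorithms}

\paragraph{Computing the estimate.} For $b=1$, the sum over paths can be sampled by the recursion in Algorithm~\ref{alg:rec}. Given the data, $\textsc{Rectify}(k,\emptyset)$ has mean $\hat h(k)$: each branch draws examples without replacement, and a correctly classified example has row zero. A call has two children with probability at most $\eta$ and none otherwise. By induction, the expected number of calls is at most $1/(1-2\eta)$, and for $\eta<1/4$ the output is within $1/(2(1-\lambda))$ of $1/2$ in $L^2$. Averaging $M$ calls at randomly chosen unlabeled predictions thus takes $O(M)$ expected steps and adds variance $O(1/M)$. Our statements concern the exact sum \eqref{eq:estimator}.

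\begin{algorithm}[ht]
\caption{$\textsc{Rectify}(k,U)$}\label{alg:rec}
\begin{algorithmic}[1]
\Require class $k$, set $U$ of labeled examples already used
\If{all labeled examples of class $k$ are in $U$} \Return $\nu(k)$ \EndIf
\State Draw $i$ uniformly from the labeled examples of class $k$ outside $U$
\If{$f(X_i)=k$} \Return $\nu(k)$ \EndIf
\State \Return $\nu(k)+\textsc{Rectify}(k,U\cup\{i\})-\textsc{Rectify}(f(X_i),U\cup\{i\})$
\end{algorithmic}
\end{algorithm}

For the two confidence intervals below we take equal counts, $n_k=bm$ with $m\ge1$, and write
\[
\tau^2=\frac1N+\frac{\|q\|_2^2}{m}.
\]

\paragraph{A nonasymptotic interval.} The estimator does not depend on $\eta$, so we can bound $\eta$ and $\|q\|_2$ from the same data. Fix $\alpha\in(0,1)$ and let $\delta=\alpha/5$. Let $\rad(\eta,s)=v/\sqrt\delta+\beta/\delta$, with $v$ and $\beta$ as in Theorem~\ref{thm:main} and $\|q\|_2$ replaced by $s$. Let $\bar\eta$ be the largest of the $K$ Clopper--Pearson upper bounds for the $a_k$, each at level $1-\delta$. If $\lambda(\bar\eta)\ge1$, set $\mathcal C_\alpha=[0,1]$. Otherwise set
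\[
\bar s=\max\{s\in[0,1]:s\le\|\hat q\|_2+2\rad(\bar\eta,s)\},\qquad
\mathcal C_\alpha=\big[\thetaIR\pm\rad(\bar\eta,\bar s)\big].
\]

\begin{prop}[Nonasymptotic interval]\label{prop:finite}
For every classifier and every $q$, we have $P(\theta^*\in\mathcal C_\alpha)\ge1-\alpha$. Moreover, if $\lambda(\eta)<1$, there is a constant $C=C(\eta,b,\alpha)$ such that, whenever $\max_ka_k\le\eta$ and $m\ge C\log K$, the width of $\mathcal C_\alpha$ is at most $C\tau$ with probability at least $1-\alpha$.
\end{prop}

\paragraph{An asymptotically exact interval.} The preceding interval has conservative constants. For a sharper one, let
\[
\sigma^2=\frac{\Var_\Q\,h(f(X))}N+\sum_k\frac{q_k^2\,\Var\big(h(f(X))\mid Y=k\big)}{n_k}.
\]
This is the delta-method variance of matrix inversion when $K$ is fixed. Define $\hat\sigma^2$ by using empirical variances, $\hat q$ in place of $q$, and $\tilde h=(\widehat\K^\top)^{-1}\nu$ in place of $h$, where $\widehat\K$ is the empirical confusion matrix.

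\begin{prop}[Asymptotic interval]\label{prop:clt}
Fix $\eta$ and $b$ with $\lambda(\eta)<1$. Consider any sequence of problems with $\max_ka_k\le\eta$, $N\to\infty$, $m/\log K\to\infty$, and $\liminf\sigma/\tau>0$. Then $\hat\sigma/\sigma\to1$ in probability and $(\thetaIR-\theta^*)/\hat\sigma\Rightarrow\mathcal N(0,1)$. Hence the coverage of $[\thetaIR\pm z_{1-\alpha/2}\hat\sigma]$ tends to $1-\alpha$.
\end{prop}

The bias correction therefore costs nothing in first-order variance.

\section{Optimality: The number of labels per class}\label{sec:opt}

We now give each class $m\ge1$ labels, so that $n=Km$. For $0<\eta<1/2$ and $3\le W\le K$, define the minimax risk
\[
R=\sup_{\nu\in[0,1]^K}\ \inf_{\hat\theta}\ \sup\ \E|\hat\theta-\theta^*|,
\]
where the inner supremum is over all problems with $\max_ka_k\le\eta$ and $\max_kq_k\le W/K$. The risk is governed by the number
\[
\rho=\frac{\sqrt{1-\eta}-\sqrt{1-2\eta}}{\sqrt{1-\eta}+\sqrt{1-2\eta}},
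\]
which is close to $\eta/4$ for small $\eta$.

To attain the minimax risk we replace the abrupt stopping rule by a weighting. Let $T_m$ be the Chebyshev polynomial of degree $m$, let $r=\eta/(1-\eta)$, and define
\begin{equation}\label{eq:cheb}
S(x)=\frac{T_m(2x/r-1)}{T_m(2/r-1)}=\sum_{i=0}^mw_ix^i,\qquad c_u=\sum_{i\ge u}w_i,\qquad c(\gamma)=\prod_kc_{u_k(\gamma)} .
\end{equation}
Thus $c_0=1$, and $w_u=c_u=0$ for $u>m$. The \emph{Chebyshev estimate} is \eqref{eq:estimator} with $b=1$ and with $c(\gamma)\Lb(\gamma)$ in place of $\Lb(\gamma)$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
Let
\[
\Psi=\frac1{\sqrt N}+\min\Big\{\eta,\sqrt{\frac{\eta W}{n}}\Big\}+\eta\rho^m .
\]
There are universal constants $c,C>0$ such that $R\ge c(1-2\eta)^3\Psi$ for all $\eta<1/2$, and $R\le C\Psi$ for all $\eta\le1/25$. The upper bound is attained by the Chebyshev estimate if $\eta n\ge W$, and by the imputed estimate $\widehat\Q_f^\top\nu$ otherwise.
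\end{theorem}

The lower bound uses only isolated pairs of classes. For accurate classifiers, then, no pattern of confusion is harder than that one by more than a constant factor.

\begin{theorem}[Labels per class]\label{thm:threshold}
Fix $\eta\in(0,1/2)$ and $W\ge3$. Let $K\to\infty$, with $m$ depending on $K$ and $N\ge n$.
\begin{enumerate}
\item[(i)] If $\eta\le1/25$, then $R=O(n^{-1/2})$ if and only if
\[
m\ge\frac{\log K+\log\log K}{2\log(1/\rho)}-O(1).
\]
\item[(ii)] If $\eta>1/25$, then $R=O(n^{-1/2})$ when $m\ge3(1-2\eta)^{-2}\log K$. For a universal $c>0$, we have $R\ge K^{-1/3}$ for all large $K$ when $m\le c(1-2\eta)^{-2}\log K$.
\end{enumerate}
\end{theorem}

We do not know the exact constant in case (ii). The value $1/25$ comes from the proof, and we do not claim that anything changes there.

\section{Extensions}\label{sec:ext}

We consider two ways in which the class counts can be random. Under i.i.d.\ sampling the logarithmic requirement remains. Under a deliberately overdispersed design it disappears.

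\subsection{Independent and identically distributed labels}

In \cite{ppi} the labeled examples are drawn i.i.d.\ from a source population. Denote its class probabilities by $p_k$.

\begin{cor}[I.i.d.\ labels]\label{cor:iid}
Fix $\eta\in(0,1/2)$ and $b$ with $\lambda(\eta)<1$. There are constants $c,C>0$, depending only on $\eta$ and $b$, such that if $a_k\le\eta$ and $q_k\le Wp_k$ for all $k$, then
\[
\E|\thetaIR-\theta^*|\le C\Big(\frac1{\sqrt N}+\sqrt{\frac Wn}+\sum_kq_ke^{-cnp_k}\Big).
\]
Conversely, if $p$ is uniform, $W\ge3$, and $n\le cK\log K$, then the minimax risk is at least $K^{-1/3}$ for all large $K$ and every $N$.
\end{cor}

For a uniform source, the parametric rate thus extends up to $K\asymp n/\log n$ and no further.

\subsection{Randomized class sizes}\label{sec:random}

With equal classes and fixed $m$, Theorem~\ref{thm:minimax} shows that the risk stays bounded away from zero as $K,N\to\infty$. The reason is that the data reveal only $m$ moments of the distribution of the error rates across classes. Giving a few randomly chosen classes many labels reveals the higher moments.

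Fix $p\in(\lambda^2,1)$. Independently for each class, draw $G_k$ with $P(G_k\ge u)=p^u$ for $u=0,1,\dots$, and collect $G_k$ batches from class $k$. Compute
\[
\hat h(k)=\sum_{\gamma:\ k_0=k,\ u_l(\gamma)\le G_l\ \forall l}p^{-|\gamma|}\Lambda(\gamma)\,\nu(\gamma).
\]
Repeat this $m$ times independently, let $\bar h$ be the average, and set $\hat\theta=\widehat\Q_f^\top\bar h$. All class sizes are drawn before any data are seen, and their mean is $mbp/(1-p)$.

\begin{theorem}[Randomized class sizes]\label{thm:random}
Suppose that $\max_ka_k\le\eta$ and $\mu=\lambda(\eta)/\sqrt p<1$. Then, for all $K$, $N$, and $m\ge1$,
\[
\E\hat\theta=\theta^*,\qquad
\Var(\hat\theta)\le\frac1{4(1-\mu)^2N}+\frac{\mu^2\|q\|_2^2}{(1-\mu)^3m}.
\]
\end{theorem}

For example, take $\eta\le1/25$, $b=1$, and $p=1/2$. The design then uses $n=Km$ labels on average, as in Section~\ref{sec:opt}. Its risk over the same problems is $O(N^{-1/2}+\sqrt{\eta W/n})$, without the term $\eta\rho^m$, even at one label per class.

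\appendix

\section{Deferred theoretical details}

We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\Gamma_j(k)$ for the set of paths of length $j$ that start at $k$. For a path $\gamma$, let $\gamma_{\le s}=(k_0,\dots,k_s)$, $\gamma_{\ge s}=(k_s,\dots,k_j)$, and $\gamma'=\gamma_{\ge1}$. Adding a constant to $\nu$ adds the same constant to each of our estimators, since rows sum to zero and no path weight depends on the last class of the path. In all upper bounds we therefore assume $\|\nu\|_\infty\le1/2$.

\subsection{Sums over paths}

Extend the rows of each class to an infinite i.i.d.\ sequence, so that $\Lambda(\gamma)$ is defined for every path.

\begin{lemma}\label{lem:paths}
If $\max_ka_k\le\eta$, then $M_j(k)=\sum_{\gamma\in\Gamma_j(k)}|\Lambda(\gamma)|$ satisfies $\E M_j(k)\le(2\eta)^j$ and $\|M_j(k)\|\le\lambda^j$. The same bounds hold with $\Lb$ in place of $\Lambda$. Also, $\sum_{\gamma\in\Gamma_j(k)}|L(\gamma)|\le(2\eta)^j$.
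\end{lemma}

\begin{proof}
We have $M_j(k)=\sum_l|\Lambda_{k,1}(l)|\,M'_{j-1}(l)$, where $M'$ is computed after deleting the row $\Lambda_{k,1}$. The remaining array is independent of that row and has the same law as the original array. Condition on $\Lambda_{k,1}$, apply Minkowski's inequality, and induct using \eqref{eq:lambda} and $\E\|\Lambda_{k,1}\|_1\le2\eta$. The claim for $\Lb$ holds because $|\Lb(\gamma)|\le\Sym|\Lambda(\gamma)|$ and $\Sym$ contracts $L^1$ and $L^2$. The claim for $L$ follows from its row norms.
\end{proof}

\subsection{A variance bound}

For an admissible path of positive length, let
\[
D(\gamma)=\Lb(\gamma)-L(k_0,k_1)\,\Lb(\gamma').
\]
The next lemma says that such terms with different starting classes add up almost as if they were independent, however much the paths overlap.

\begin{lemma}\label{lem:var}
Suppose that $\max_ka_k\le\eta$. Let $\phi$ be a deterministic function on the admissible paths of length $j\ge1$, with $|\phi(\gamma)|\le\phi_{k_0}$. Then
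\[
\Big\|\sum_\gamma\phi(\gamma)D(\gamma)\Big\|^2\le j\lambda^{2j}\sum_{k:\,m_k\ge1}\frac{\phi_k^2}{m_k}.
\]
\end{lemma}

\begin{proof}
We use the Hoeffding decomposition \cite{hoeffding}. A function $V$ of the independent rows is an orthogonal sum $\sum_AV_A$ over sets $A$ of rows. The component $V_A$ depends only on the rows in $A$ and vanishes when any one of them is integrated out. The \emph{type} of $A$ is the vector $d$ with $d_k$ equal to the number of rows of class $k$ in $A$. Let $V_d$ be the sum of the components of type $d$. The operator $\Sym$ is an orthogonal projection and commutes with $V\mapsto V_d$.

Suppose that $V_A\neq0$ for at most a fraction $\pi$ of the sets of type $d$. All type-$d$ components of $U=\Sym V_d$ have the same norm, so $\|U\|^2=\langle U,V_d\rangle\le\sqrt\pi\,\|U\|\,\|V_d\|$. That is,
\begin{equation}\label{eq:fraction}
\|\Sym V_d\|^2\le\pi\|V_d\|^2 .
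\end{equation}

Let $\E_{k,1}$ integrate out the row $\Lambda_{k,1}$, and put $V^k=(I-\E_{k,1})\sum_{\gamma:k_0=k}\phi(\gamma)\Lambda(\gamma)$. The variable $\E_{k,1}\Lambda(\gamma)$ is $L(k_0,k_1)$ times a product of distinct rows along $\gamma'$, so its symmetrization is $L(k_0,k_1)\Lb(\gamma')$. The sum in the lemma therefore equals $\sum_k\Sym V^k$. By Lemma~\ref{lem:paths}, $\|V^k\|\le\phi_k\lambda^j$.

Every nonzero component of $V^k$ has $|A|\le j$ and contains the row $(k,1)$. A fraction $d_k/m_k$ of the sets of type $d$ contain that row. By \eqref{eq:fraction}, Cauchy--Schwarz, and $\sum_kd_k\le j$,
\begin{equation}\label{eq:cs}
\Big\|\sum_k\Sym V^k_d\Big\|^2\le\Big(\sum_k\sqrt{\frac{d_k}{m_k}}\,\|V^k_d\|\Big)^2\le j\sum_k\frac{\|V^k_d\|^2}{m_k}.
\end{equation}
Summing over $d$ proves the lemma.
\end{proof}

\subsection{An error decomposition}

Let $c$ be any path weight that equals one on paths of length zero and vanishes on inadmissible paths. Let $\hat h(k)=\sum_{\gamma:k_0=k}c(\gamma)\Lb(\gamma)\nu(\gamma)$. Since $\Q_f^\top=q^\top(I-L)$,
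\[
\Q_f^\top\hat h-\theta^*=q^\top(\hat h-\nu-L\hat h)=\sum_{|\gamma|\ge1}q_{k_0}\nu(\gamma)\big[c(\gamma)\Lb(\gamma)-c(\gamma')L(k_0,k_1)\Lb(\gamma')\big].
\]
With $\psi(\gamma)=c(\gamma')-c(\gamma)$, this gives
\begin{equation}\label{eq:decomp}
\widehat\Q_f^\top\hat h-\theta^*=
\underbrace{(\widehat\Q_f-\Q_f)^\top\hat h}_{\mathcal E_1}
+\underbrace{\sum_{|\gamma|\ge1}q_{k_0}\nu(\gamma)c(\gamma)D(\gamma)}_{\mathcal E_2}
-\underbrace{\sum_{|\gamma|\ge1}q_{k_0}\nu(\gamma)\psi(\gamma)L(k_0,k_1)\Lb(\gamma')}_{\mathcal E_3}.
\end{equation}
All these sums are finite. The term $\mathcal E_1$ has mean zero given the labeled data, and
\begin{equation}\label{eq:unlabeled}
\|\mathcal E_1\|^2\le\frac1N\max_k\|\hat h(k)\|^2 .
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $c$ to be the indicator of admissibility in \eqref{eq:decomp}. Each term is linear in $\nu$, so we can define $Z$ and $B$ by $\nu^\top Z=\mathcal E_1+\mathcal E_2$ and $\nu^\top B=-\mathcal E_3$.

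The terms $\mathcal E_1$ and $\mathcal E_2$ are centered and orthogonal. Lemma~\ref{lem:paths} gives $\|\hat h(k)\|\le1/(2(1-\lambda))$, so \eqref{eq:unlabeled} yields the first term of $v^2$. For the second term, apply Lemma~\ref{lem:var} with $\phi_k=q_k/2$ at each length, and use
\[
\sum_{j\ge1}\sqrt j\,\lambda^j\le\Big(\sum_{j\ge1}\lambda^j\Big)^{1/2}\Big(\sum_{j\ge1}j\lambda^j\Big)^{1/2}=\frac{\lambda}{(1-\lambda)^{3/2}} .
\]
Finally, $\psi(\gamma)\in\{0,1\}$, and $\psi(\gamma)=1$ only if $\gamma'$ is admissible while $\gamma$ is not. This forces $|\gamma|\ge m_{k_0}+1$. By Lemma~\ref{lem:paths},
\[
\E\|B\|_1\le\sum_kq_k\sum_{j>m_k}(2\eta)^j=2\beta .
\]

\subsection{Proof of Proposition~\ref{prop:finite}}

Let $\eta^*=\max_ka_k$. The Clopper--Pearson bound for a class attaining this maximum shows that $\bar\eta\ge\eta^*$ with probability at least $1-\delta$. The functions $\lambda$ and $\rad$ are nondecreasing in their arguments. If $\lambda(\eta^*)\ge1$, then $\mathcal C_\alpha=[0,1]$ on this event.

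Otherwise, apply Theorem~\ref{thm:main} with $\eta^*$. Averaging its variance bound over $x\in\{\pm1/2\}^K$ gives $\E\|Z\|_2^2\le4v^2$. By Markov's inequality, each of the bounds
\begin{equation}\label{eq:events}
|\thetaIR-\theta^*|\le\rad(\eta^*,\|q\|_2),\qquad \|\hat q-q\|_2\le2\rad(\eta^*,\|q\|_2)
\end{equation}
fails with probability at most $2\delta$. When $\eta^*\le\bar\eta$ and $\lambda(\bar\eta)<1$, the second bound implies $\|q\|_2\le\bar s$, and the first then implies coverage. The total failure probability is at most $5\delta=\alpha$.

For the width, fix $\eta'>\eta$ with $\lambda(\eta')<1$. Hoeffding's inequality and a union bound give $\bar\eta\le\eta+2\sqrt{\log(K/\delta)/(2bm)}$ with probability at least $1-\delta$. For $C$ large this is at most $\eta'$, and also $(2\eta')^m\le(Km)^{-1/2}\le\tau$. Hence $\rad(\eta',s)\le C_1(\tau+s/\sqrt m)$ for a constant $C_1$. On the second event in \eqref{eq:events},
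\[
\bar s\le\|q\|_2+4C_1\tau+2C_1(\tau+\bar s/\sqrt m).
\]
Once $\sqrt m\ge4C_1$, this gives $\bar s\le2\|q\|_2+12C_1\tau$, and so $\rad(\bar\eta,\bar s)\le6C_1\tau$.

\subsection{Proof of Proposition~\ref{prop:clt}}

Let $\hat L=I-\widehat\K^\top$. We linearize the three terms of \eqref{eq:decomp}. First, $\E|\mathcal E_3|=O((2\eta)^m)=o(\tau)$, because $\tau\ge(Km)^{-1/2}$.

For $j\le m$, every path of length $j$ is admissible, and $\Lambda(\gamma)$ involves only the first $j$ rows of each class. At most a fraction $j/m$ of the sets of any nonzero type consist of such rows. By \eqref{eq:fraction} and Lemma~\ref{lem:paths},
\[
\max_k\|\hat h(k)-h(k)\|\le\sum_{j\le m}\sqrt{j/m}\,\lambda^j+\sum_{j>m}\lambda^j\to0 .
\]
Applying \eqref{eq:unlabeled} to $\hat h-h$ gives $\mathcal E_1=(\widehat\Q_f-\Q_f)^\top h+o_P(\tau)$.

Next, consider the length-$j$ part of $\mathcal E_2$ for $j\le m$, with $V^k$ as in the proof of Lemma~\ref{lem:var}. The only component of $V^k$ of size one is $q_k(\Lambda_{k,1}-L(k,\cdot))^\top L^{j-1}\nu$. Symmetrizing it and summing over $k$ gives $q^\top(\hat L-L)L^{j-1}\nu$. Every other component contains $(k,1)$ and at least one further row among the first $j$ of its class. Such sets form at most a fraction $(d_k/m)(j/m)$ of their type. As in \eqref{eq:cs}, these components contribute at most $j\lambda^j\|q\|_2/m$ in norm. For $j>m$, both the length-$j$ part and $q^\top(\hat L-L)L^{j-1}\nu$ have norm at most $\sqrt j\lambda^j\tau$. Summing over $j$, we obtain
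\[
\thetaIR-\theta^*=(\widehat\Q_f-\Q_f)^\top h+q^\top(\hat L-L)h+o_P(\tau).
\]
The leading term is a sum of independent centered variables with total variance $\sigma^2$. Since $h$ is bounded, each summand is $O(1/N)$ or $O(q_k/m)$, and hence uniformly $o(\sigma)$. Lindeberg's theorem gives $(\thetaIR-\theta^*)/\sigma\Rightarrow\mathcal N(0,1)$.

It remains to treat $\hat\sigma$. By Hoeffding's inequality and $m/\log K\to\infty$, the empirical error rates and the within-class empirical means of $h(f(X))$ and $h(f(X))^2$ are consistent uniformly over classes. In particular, with probability tending to one, the row norms of $\hat L$ are bounded away from one. Then $\tilde h-h=(I-\hat L)^{-1}(\hat L-L)h$ is $o_P(1)$ in supremum norm, so all the empirical variances in $\hat\sigma^2$ are uniformly consistent. By \eqref{eq:events}, $\|\hat q-q\|_2=O_P(\tau)$. Therefore
\[
\frac1m\sum_k|\hat q_k^2-q_k^2|=O_P\Big(\frac{\tau(\tau+\|q\|_2)}m\Big)=o_P(\tau^2),
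\]
and $\hat\sigma^2-\sigma^2=o_P(\tau^2)$.

\subsection{Proof of Theorem~\ref{thm:minimax}: Upper bound}

The imputed estimate has risk at most $\eta+N^{-1/2}$, which settles the case $\eta n<W$. We show that the Chebyshev estimate has risk $O(N^{-1/2}+\sqrt{\eta W/n}+\eta\rho^m)$. All implied constants are universal. Here $b=1$, so $2\lambda=4\sqrt\eta\le4/5$.

\paragraph{Step 1: The weights.} Put $\varepsilon=1/T_m(2/r-1)$. Since $2/r-1=2/\eta-3=(\rho+\rho^{-1})/2$, we have $\varepsilon\le2\rho^m$. Also $|S|\le\varepsilon$ on $[0,r]$. The roots of $S$ are positive, so its coefficients alternate in sign, and
\[
A(y):=\sum_i|w_i|y^i=\varepsilon\,T_m(1+2y/r)\qquad(y\ge0).
\]
Because $1-c_u=\sum_{i<u}w_i$, for all $y\in(0,1]$ we have
\begin{equation}\label{eq:coef}
|w_u|\le A(y)\,y^{-u}\quad(u\ge0),\qquad |1-c_u|\le A(y)\,y^{-(u-1)}\quad(u\ge1).
\end{equation}
We use this at two values of $y$. First, $A(1/2)\le A(1-r)=1$. Thus $|w_u|\le2^u$ and $|c_u|\le2^u$ for all $u$. Since
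\[
\psi(\gamma)=w_{u_{k_0}(\gamma)-1}\prod_{l\ne k_0}c_{u_l(\gamma)},
\]
both $|c(\gamma)|$ and $|\psi(\gamma)|$ are at most $2^{|\gamma|}$.

From now on let $y=2.02\,\eta$ and $z=1+2y/r=1+4.04(1-\eta)$. The quantity $rz^2$ increases on $(0,1/25]$ and equals $4.8784^2/24<1$ at the endpoint. Hence
\[
T_m(z)^2\le T_{2m}(z)=T_m(2z^2-1)\le T_m(2/r-1),
\]
which says that
\begin{equation}\label{eq:square}
A(y)^2\le\varepsilon .
\end{equation}

\paragraph{Step 2: The terms $\mathcal E_1$ and $\mathcal E_2$.} Lemma~\ref{lem:paths} gives $\|\hat h(k)\|\le\frac12\sum_j(2\lambda)^j$, so $\|\mathcal E_1\|=O(N^{-1/2})$. Lemma~\ref{lem:var} and $\|q\|_2^2\le W/K$ give
\[
\|\mathcal E_2\|\le\sqrt{W/n}\,\sum_{j\ge1}\sqrt j\,(2\lambda)^j=O(\sqrt{\eta W/n}).
\]

\paragraph{Step 3: Splitting $\mathcal E_3$.} Suppose $\psi(\gamma)\ne0$, so that $\gamma'$ is admissible. Let $t$ be the largest index $s<|\gamma|$ with $k_s=k_0$. Telescoping gives
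\[
L(k_0,k_1)\Lb(\gamma')=\sum_{s=1}^{t}L(\gamma_{\le s})D(\gamma_{\ge s})+L(\gamma_{\le t+1})\Lb(\gamma_{\ge t+1}).
\]
Write $\mathcal E_3=\mathcal E_4+\mathcal E_5$ for the corresponding split.

We have $\mathcal E_4=\sum_\xi\phi(\xi)D(\xi)$, summed over admissible paths $\xi$ of positive length, where
\[
\phi(\xi)=\nu(\xi)\sum_{k:\,u_k(\xi)\ge1}q_k\sum_\zeta\psi(\zeta\xi)L(\zeta).
\]
Here $\zeta$ ranges over paths of positive length from $k$ to the first class of $\xi$, and $\zeta\xi$ is the concatenation. The restriction $u_k(\xi)\ge1$ is exactly the condition $s\le t$.

Let $G=\sum_{s\ge1}(2|L|)^s$, where $|L|$ is the entrywise absolute value. Its row sums are at most $4\eta/(1-4\eta)\le1$, so the numbers $g_l=\sum_kq_kG(k,l)$ sum to at most one. A path $\xi$ of length $j$ uses at most $j$ classes. If it starts at $l$, then
\[
|\phi(\xi)|\le2^j\sum_{k:\,u_k(\xi)\ge1}q_kG(k,l)\le2^j\min\{jW/K,\ g_l\}\le2^j\sqrt{jWg_l/K}.
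\]
By Lemma~\ref{lem:var}, $\|\mathcal E_4\|\le\sqrt{W/n}\,\sum_{j\ge1}j(2\lambda)^j=O(\sqrt{\eta W/n})$.

For $\mathcal E_5$, split $\gamma$ into the closed path $\omega=\gamma_{\le t}$, possibly of length zero, and the remainder $\xi=\gamma_{\ge t}$. Then
\begin{equation}\label{eq:E5}
\mathcal E_5=\sum_kq_k\sum_{j\ge1}\ \sum_{\xi\in\Gamma_j(k):\,u_k(\xi)=1}\nu(\xi)L(\xi_{\le1})\Lb(\xi')H(\xi),
\end{equation}
where
\[
H(\xi)=\sum_{\omega:\,k\to k}L(\omega)\,w_{u_k(\omega)}\prod_{l\ne k}c_{u_l(\omega)+u_l(\xi)} .
\]
The quantity $H(\xi)$ is deterministic. We bound it in the next two steps.

\paragraph{Step 4: Returns to one class.} Let $x_k$ be the sum of $L(\omega)$ over paths $\omega$ from $k$ to $k$ with $u_k(\omega)=1$. A closed path with $u_k(\omega)=i$ splits uniquely into $i$ such paths. All sums converge absolutely by Lemma~\ref{lem:paths}, so
\[
\sum_{\omega:\,k\to k}L(\omega)\,w_{u_k(\omega)}=S(x_k).
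\]
We claim that $x_k\in[0,r]$, so that this sum is at most $\varepsilon$ in absolute value.

Let $\chi(l)$ be the sum of $L(\gamma)$ over paths from $l$ that end at their first visit to $k$. Then $\chi(k)=1$, $\chi(l)=(L\chi)(l)$ for $l\ne k$, and $x_k=(L\chi)(k)$. For $l\neq k$, the equation $(\K^\top\chi)(l)=0$ implies $(1-a_l)|\chi(l)|\le a_l\|\chi\|_\infty$, and so $|\chi(l)|\le r\|\chi\|_\infty$. As $r<1$, it follows that $\|\chi\|_\infty=1$ and $|\chi(l)|\le r$. Consequently
\[
x_k=\sum_{l\ne k}\K_{l,k}(1-\chi(l))\in[0,\eta(1+r)]=[0,r].
\]

\paragraph{Step 5: The other classes.} At most $|\omega|+|\xi|$ factors of the product in $H(\xi)$ differ from one. Replace them by one successively, using \eqref{eq:coef} for the replaced factor and $|c_u|\le2^u\le y^{-u}$ for the others. The exponents satisfy $u_k(\omega)+\sum_{l\ne k}(u_l(\omega)+u_l(\xi))=|\omega|+|\xi|-1$. Hence
\[
|w_{u_k(\omega)}|\,\Big|\prod_{l\ne k}c_{u_l(\omega)+u_l(\xi)}-1\Big|\le(|\omega|+|\xi|)\,A(y)^2\,y^{1-|\omega|-|\xi|}.
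\]
Sum this against $|L(\omega)|$, and use \eqref{eq:square}, Step 4, and $2\eta/y=1/1.01$. For $|\xi|=j$ we get
\[
|H(\xi)|\le\varepsilon+\varepsilon y^{1-j}\sum_{i\ge0}(i+j)\,1.01^{-i}=O(\varepsilon jy^{1-j}).
\]
By \eqref{eq:E5} and Lemma~\ref{lem:paths},
\[
\E|\mathcal E_5|=O\Big(\varepsilon y\sum_{j\ge1}j\,1.01^{-j}\Big)=O(\eta\rho^m).
\]
Adding the bounds on $\mathcal E_1$, $\mathcal E_2$, $\mathcal E_4$, and $\mathcal E_5$ proves the upper bound.

\subsection{Proof of Theorem~\ref{thm:minimax}: Lower bound}\label{app:lower}

Let $\kappa=1-2\eta$ and $J=\lceil K/W\rceil$. Then $2J\le K$, $1/J\le W/K$, and $J\le2K/W$. Form $J$ pairs $(i,i')$ with $\nu(i)=1$ and $\nu(i')=0$. All other classes are perfectly classified and have target probability zero. We take $X=f(X)$, so the features carry no further information.

\paragraph{The unlabeled term.} With a perfect classifier, $q_i=\theta^*/J$, and $q_{i'}=(1-\theta^*)/J$, the problem is to estimate a Bernoulli mean from $N$ draws. Hence $R\ge c/\sqrt N$.

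\paragraph{A family with uninformative unlabeled data.} Let $i$ be mistaken for $i'$ with probability $a_i\in[0,\eta]$, let $i'$ be mistaken for $i$ with probability $\eta$, and allow no other errors. Set
\[
q_i=\frac{F(a_i)}J,\qquad q_{i'}=\frac{1-F(a_i)}J,\qquad F(a)=\frac{\kappa/2}{1-\eta-a}.
\]
Then $\Q_f(i)=\Q_f(i')=1/(2J)$ for every choice of the $a_i$, and $\theta^*=J^{-1}\sum_iF(a_i)$. The only informative data are $m$ Bernoulli$(a_i)$ variables for each $i$. On $[0,\eta]$ we have $\kappa/2\le F\le1/2$ and $\kappa/2\le F'\le1/(2\kappa)$.

\paragraph{The parametric term.} Let $e=\min\{\eta,\sqrt{\eta/(Jm)}\}$, and compare $a_i\equiv\eta-e/2$ with $a_i\equiv\eta$. The Kullback--Leibler divergence is at most $Jm(e/2)^2/(\eta(1-\eta))\le1/2$, and the estimands differ by at least $\kappa e/4$. Le Cam's two-point bound gives
\begin{equation}\label{eq:lecam}
R\ge c\kappa e\ge c\kappa\min\{\eta,\sqrt{\eta W/(2n)}\}.
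\end{equation}

\paragraph{Two priors.} Draw the $a_i$ i.i.d.\ from one of two distributions $\Pi_\pm$ on $[0,\eta]$. Let $\Delta=\int F\,d(\Pi_+-\Pi_-)$, and let $\mathrm{TV}$ be the total variation distance between the two resulting laws of the data. We claim that
\begin{equation}\label{eq:fuzzy}
R\ge\frac\Delta2-2\,\mathrm{TV}-s,\qquad s=\frac1{2\kappa}\sqrt{\frac\eta{Jm}} .
\end{equation}
To see this, subtract the statistic $\tilde\theta=J^{-1}\sum_iF(\min\{\hat a_i,\eta\})$, where $\hat a_i$ is the empirical error rate. Under either prior, $\theta^*-\tilde\theta$ is an average of $J$ i.i.d.\ terms with second moment at most $\eta/(4\kappa^2m)$. It is therefore within $s$ of its mean $\mu_\pm$ in $L^1$. Also, $\mu_+-\mu_-\ge\Delta-\mathrm{TV}$. We may assume $\hat\theta\in[0,1]$. Then $U=\hat\theta-\tilde\theta$ is a function of the data with $|U-\mu_-|\le2$, and
\begin{align*}
\E_+|\hat\theta-\theta^*|+\E_-|\hat\theta-\theta^*|
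&\ge\E_+|U-\mu_+|+\E_-|U-\mu_-|-2s\\
&\ge\E_+\big[|U-\mu_+|+|U-\mu_-|\big]-2\,\mathrm{TV}-2s
\ \ge\ \Delta-3\,\mathrm{TV}-2s .
\end{align*}
This proves \eqref{eq:fuzzy}.

\paragraph{Matching moments.} Fix $t\in(0,\eta]$ and an integer $M\ge0$. The polynomial $P(a)=T_{M+1}(1+2(a-\eta)/t)$ alternates between $\pm1$ at $M+2$ points of $[\eta-t,\eta]$. The divided difference at these points has coefficients of alternating sign and annihilates polynomials of degree at most $M$. After scaling, it is therefore a difference $\Pi_+-\Pi_-$ of probability measures with the same first $M$ moments, where $P=\pm1$ on the support of $\Pi_\pm$. The function $F(a)\big(1-P(a)/P(1-\eta)\big)$ is a polynomial of degree $M$, so
\begin{equation}\label{eq:gap}
\Delta=\frac{\int F\,d(\Pi_++\Pi_-)}{P(1-\eta)}\ge\frac{\kappa}{T_{M+1}(1+2\kappa/t)} .
\end{equation}

Take $M=m$ and $t=\eta$. The law of $m$ Bernoulli$(a)$ variables is polynomial of degree at most $m$ in $a$, so $\mathrm{TV}=0$. Since $1+2\kappa/\eta=(\rho+\rho^{-1})/2$ and $\rho\ge\eta/4$, we have $\Delta\ge\kappa\rho^{m+1}\ge\kappa\eta\rho^m/4$. If $s\le\kappa\eta\rho^m/16$, then \eqref{eq:fuzzy} gives $R\ge\kappa\eta\rho^m/16$. Otherwise $e\ge\kappa^2\eta\rho^m/8$, and \eqref{eq:lecam} gives $R\ge c\kappa^3\eta\rho^m/8$. Thus $R$ is at least a universal multiple of $\kappa^3$ times each term of $\Psi$.

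\subsection{Proof of Theorem~\ref{thm:threshold}}

For (i), Theorem~\ref{thm:minimax} gives $R\asymp n^{-1/2}+\rho^m$. Thus $R=O(n^{-1/2})$ if and only if
\[
2m\log(1/\rho)-\log m\ge\log K-O(1).
\]
For $m\ge1$ the left side is increasing, with slope bounded above and away from zero. At $m=(\log K+\log\log K)/(2\log(1/\rho))$ it equals $\log K+O(1)$. This proves (i).

For the upper bound in (ii), let $\kappa=1-2\eta$ and $b=\lceil2/\kappa\rceil\le3/\kappa$. Then $\lambda^2\le(1-\kappa)^2+\kappa/2<1$. In Theorem~\ref{thm:main} we have $v=O(n^{-1/2})$ and
\[
(2\eta)^{m_k+1}\le e^{-\kappa m/b}\le e^{-\kappa^2m/3}\le K^{-1/2}e^{-\kappa^2m/6}=O(n^{-1/2}).
\]

For the lower bound, use the priors of Appendix~\ref{app:lower} with $t=\kappa/25\le\eta$ and $M=\lfloor(\log K)/20\rfloor$. Since $T_{M+1}(51)\le102^{M+1}$, inequality \eqref{eq:gap} gives $\Delta\ge\kappa K^{-1/4}/102$. The likelihood ratio of $m$ Bernoulli$(a)$ variables $\epsilon_1,\dots,\epsilon_m$ with respect to Bernoulli$(\eta)$ is
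\[
\prod_{i\le m}\Big(1+\frac{(a-\eta)(\epsilon_i-\eta)}{\eta(1-\eta)}\Big).
\]
Expand this product into orthogonal terms and integrate against $\Pi_+-\Pi_-$. The terms of degree at most $M$ cancel. Since $t^2/(\eta(1-\eta))\le\kappa^2$, the difference of the two mixture likelihood ratios has squared $L^2$ norm at most
\[
\sum_{j>M}\binom mj\kappa^{2j}\le\sum_{j>M}\Big(\frac{3m\kappa^2}j\Big)^j\le\sum_{j>M}(60c)^j .
\]
For a small enough universal $c$, this is at most $2K^{-4}$. The total variation distance for one pair is then at most $K^{-2}$, so $\mathrm{TV}\le1/K$. As $s=O(K^{-1/2})$, inequality \eqref{eq:fuzzy} gives $R\ge K^{-1/3}$ for large $K$.

\subsection{Proof of Corollary~\ref{cor:iid}}

Condition on the counts and apply Theorem~\ref{thm:main}. If $m_k\ge1$, then $1/m_k\le2b/(n_k+1)$, and $\E[1/(n_k+1)]\le1/(np_k)$. The sum in $v^2$ therefore has expectation at most $2bW/n$. With $x=(2\eta)^{1/b}$, we have $\E(2\eta)^{m_k+1}\le\E x^{n_k}\le e^{-(1-x)np_k}$. Jensen's inequality gives the upper bound.

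For the converse it suffices to take $W=3$. Let $m=\lfloor\log K/(4\log(1/\rho))\rfloor$. If $c$ is small enough, then
\[
P\big(\max_kn_k>m\big)\le K\Big(\frac{3n}{K(m+1)}\Big)^{m+1}\le\frac1K .
\]
Given $m$ labels per class, we can simulate the i.i.d.\ sample outside this event by drawing its labels first. The i.i.d.\ minimax risk is therefore at least $R-1/K$. By Theorem~\ref{thm:minimax}, $R\ge c'K^{-1/4}$ for some $c'>0$ depending only on $\eta$.

\subsection{Proof of Theorem~\ref{thm:random}}

Consider one repetition. Represent $G_k$ as the number of leading ones in an i.i.d.\ Bernoulli$(p)$ sequence $(\epsilon_{k,i})_{i\ge1}$, and define new rows $\Lambda^\circ_{k,i}=\epsilon_{k,i}\Lambda_{k,i}/p$. A path uses the first $u_l(\gamma)$ rows of class $l$, so
\[
\hat h(k)=\sum_{j\ge0}\sum_{\gamma\in\Gamma_j(k)}\Lambda^\circ(\gamma)\nu(\gamma),
\]
with no restriction on the paths. The new rows are independent, identically distributed within each class, and unbiased for $L$, and they satisfy $\E\|\Lambda^\circ_{k,i}\|_1^2\le\mu^2$. The proof of Lemma~\ref{lem:paths} thus applies with $\mu$ in place of $\lambda$. It shows that the series converges in $L^2$, that $\E\hat h=h$, and that $\|\hat h(k)\|\le1/(2(1-\mu))$. This proves unbiasedness, and \eqref{eq:unlabeled} gives the first term of the variance bound.

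For the second term, write $\Q_f^\top\hat h-\theta^*=\sum_{j\ge1}\sum_kq_kV^{k,j}$, where
\[
V^{k,j}=\sum_{\gamma\in\Gamma_j(k)}\nu(\gamma)\big[\Lambda^\circ(\gamma)-L(k_0,k_1)\Lambda^\circ(\gamma')\big].
\]
Since $2\eta\le\mu$, we have $\|V^{k,j}\|\le\mu^j$. The two products in the bracket have identical factors from every class other than $k$, and their remaining factors have equal expectations. So $V^{k,j}$ vanishes when all rows of class $k$ are integrated out.

Now take the Hoeffding decomposition in which the rows of each class form a single variable. Every nonzero component $V_A^{k,j}$ has $k\in A$ and $|A|\le j$. By Cauchy--Schwarz,
\[
\Big\|\sum_kq_kV^{k,j}\Big\|^2=\sum_A\Big\|\sum_{k\in A}q_kV_A^{k,j}\Big\|^2\le j\sum_kq_k^2\|V^{k,j}\|^2\le j\mu^{2j}\|q\|_2^2 .
\]
Summing the norms over $j$ gives $\Var(\Q_f^\top\hat h)\le\mu^2\|q\|_2^2/(1-\mu)^3$. Averaging $m$ independent repetitions divides this by $m$.

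\end{document}
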